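# Noise Invariance through the Prediction Anchor: A Sharp Threshold for Spectral Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Which part of a spectral world model's objective removes noise? Molin et al. (2026) give conditions under which the spectral loss of SpecWM forces invariance to noise when it is exactly zero. With a temporal kernel, however, the loss is positive as soon as an observation can repeat within a clip. We show that the spectral loss can then reward noise, because noise tells time, and that the prediction anchor is what removes it.

For deterministic tasks, one finite anchor weight makes every optimal encoder exactly invariant to every reversible Markov nuisance with nonnegative spectrum, however slowly it varies. For the population temporal loss, wide encoders, clip length $T$ and bandwidth $\sigma\le T/3$, the critical weight is exactly

$$\lambda^\star=\frac{2}{T^2}\sum_{i,j=1}^{T}|i-j|\bigl(1-e^{-|i-j|/\sigma}\bigr).$$

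At arbitrary width it is larger by at most $8\sigma^2/T$. For the centered loss used in practice it is of order $T$. For nuisances with inertia it is of order $T^2$ when the predictor sees one frame, and infinite when it sees two.

## 1 Introduction

A latent world model should keep the robot and drop the background. Joint Embedding Predictive Architectures (JEPAs) often do the opposite when the background varies slowly. Such a background satisfies the anti-collapse regularizer and costs almost nothing to predict (Sobal et al., 2022). A larger prediction weight is no general remedy, since a slower background defeats it again.

SpecWM (Molin et al., 2026) replaces the regularizer with a spectral loss that matches embedding similarities to a teacher kernel. Its temporal kernel compares only frames of the same clip. A second term, the *prediction anchor*, trains an action-conditioned predictor and also updates the encoder. The invariance theorem of Molin et al. assumes zero spectral loss and does not involve the anchor. Yet two identical frames have similarity one, while the temporal teacher asks for less. We therefore ask what the two terms do together when the teacher cannot be matched.

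They compete. A changing background measures elapsed time, which the spectral loss rewards. Its changes are random, which the anchor penalizes. We prove that the reward is at most a fixed multiple of the penalty, even as the background slows down and both tend to zero, and we find that multiple.

We make three contributions:

1. We show that the spectral loss alone can discard the state and keep the noise, and we characterize the nuisances that a finite anchor weight removes.
2. We locate the transition to exact invariance for each task and compute its worst case over tasks and time scales. The hardest task is a robot that never moves.
3. We extend the guarantee to centered losses and other teachers, and show how inertia and predictor memory limit it.

## 2 Related Work

**Spectral alignment** was introduced for world models by Molin et al. (2026). Their Theorem 3 proves invariance at zero rescaled loss under a *coverage* assumption: nuisance values that are possible separately must be possible together. We work at positive loss and do not assume coverage.

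**Slow distractors** were identified as a failure mode of JEPAs by Sobal et al. (2022). Gulati and Nemenman (2026) remove the failure for fixed noise by drawing contrastive negatives within a trajectory, and report that the largest remaining errors occur at intermediate correlation times. Liu et al. (2026) regularize temporally centered embeddings. Ren et al. (2026) show for linear encoders that prediction without a stop-gradient penalizes unpredictable variance. Zhang et al. (2026) compare a single feature's prediction error with its temporal roughness to decide whether a time-repulsion term selects it. Our Lemma B is a test of that kind. To our knowledge, the converse is new: exact invariance of all nonlinear global optima, with a sharp weight valid at every correlation time.

**Exogenous noise** is modeled here as in Efroni et al. (2022), who filter it under nearly deterministic dynamics using multistep inverse models. Lamb et al. (2023) combine such models with a bottleneck. Misra et al. (2024) prove a lower bound for learning without actions and observe that temporal contrastive learning can rely entirely on noise. Theorem 1 establishes the corresponding effect for spectral alignment. Our positive results need neither an inverse model nor a bottleneck.

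## 3 Preliminaries

**Data.** An observation is a pair $(s_t,n_t)$. All variables take finitely many values, and no bound below deteriorates with their number.

The *task* is a stationary process $(s_t,a_t)_{t\in\mathbb Z}$ with deterministic dynamics $s_{t+1}=F(s_t,a_t)$. The policy may be random and history dependent. The state has marginal $\mu$ with support $\mathcal S$.

The *nuisance* $(n_t)_{t\in\mathbb Z}$ is stationary, independent of the task, and takes at least two values. It has marginal $\nu$, and its one-step matrix $Q(n,n')=\Pr(n_1=n'\mid n_0=n)$ is irreducible. Several results also use the following assumption.

**Reversibility. (R)** The nuisance is a reversible Markov chain, and $Q$ has no negative eigenvalue.

This covers independent sensor noise and every irreducible reversible continuous-time chain filmed at a fixed frame rate. We write $\operatorname{sp}(Q)\subset[0,1)$ for the eigenvalues other than $1$. They may be arbitrarily close to $1$.

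**Objective.** An encoder $h$ maps observations to unit vectors $z_t=h(s_t,n_t)\in\mathbb R^d$, with $d\ge2$. A predictor $g$ maps the last $m\ge1$ embeddings and actions to a unit vector. Both are arbitrary functions.

Fix $T\ge6$ and $\sigma>0$, and put $\gamma=e^{-1/\sigma}$. Let $\tau=|i-j|$ for independent uniform frame indices $i,j$, so that $\Pr(\tau=t)=2(T-t)/T^2$ for $1\le t<T$. For $\lambda\ge0$, define

$$
\mathcal L=\underbrace{\mathbb E\bigl(\langle z_0,z_\tau\rangle-\gamma^\tau\bigr)^2}_{\mathcal L_{\rm spec}(h)}
+\lambda\,\underbrace{\mathbb E\bigl[1-\langle g(z_{1-m:0},a_{1-m:0}),z_1\rangle\bigr]}_{\mathcal L_{\rm pred}(h,g)} .\tag{1}
$$

The first term is the population temporal loss of Molin et al. The second is their cosine anchor, averaged over transitions and shifted by a constant. A pair $(h,g)$ is *$\varepsilon$-optimal* if it is within $\varepsilon$ of $\inf\mathcal L$.

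**Predictability.** For a real function $\xi$ of the nuisance, let $\hat\xi=\mathbb E[\xi(n_1)\mid n_{1-m:0}]$. Define

$$\rho^2=\max_{\xi\text{ nonconstant}}\frac{\operatorname{Var}\hat\xi}{\operatorname{Var}\xi(n_1)}.$$

Under (R), $\rho=\max\operatorname{sp}(Q)$.

**Invariance.** Let $\operatorname{Var}_n(h)=\mathbb E_{s\sim\mu}\operatorname{Var}_{n\sim\nu}h(s,n)$, summed over coordinates, and define $\operatorname{Var}_s(h)$ symmetrically. An encoder is *clean* if it depends only on $s$. Let $\mathcal L^\circ$ be the least spectral loss of a clean encoder of width $d$.

The nuisance is **kept** at weight $\lambda$ if $\inf\mathcal L<\mathcal L^\circ$. By compactness, $\operatorname{Var}_n(h)$ is then bounded away from zero for all nearly optimal encoders.

A number $\lambda_0\ge0$ is **sufficient** if $\rho<1$ and, for every $\lambda>\lambda_0$, we have $\inf\mathcal L=\mathcal L^\circ$ and every $\varepsilon$-optimal pair satisfies

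$$
\mathcal L_{\rm pred}\le\frac{\varepsilon}{\lambda-\lambda_0},
\qquad
\operatorname{Var}_n(h)\le\frac{2\varepsilon}{(\lambda-\lambda_0)(1-\rho^2)} .\tag{2}
$$

Every minimizer is then exactly invariant, predicts exactly, and is optimal for the world without noise. This is not collapse. If the state ever moves, a constant encoder is suboptimal, since slightly separating the states lowers $\mathcal L_{\rm spec}$.

## 4 Method

**One inequality.** Let $\hat z$ be the conditional expectation of $z_1$ given the task process and $n_{1-m:0}$. Every predictor pays at least

$$U(h)=\tfrac12\,\mathbb E\|z_1-\hat z\|^2 .$$

We prove sufficiency by establishing, for all encoders,

$$
\mathcal L_{\rm spec}(h)\ \ge\ \mathcal L^\circ-\lambda_0\,U(h).\tag{3}
$$

**Freezing.** Holding the nuisance at one value turns $h$ into a clean encoder of the same width. Under reversibility, the average change in loss is expressed by Dirichlet forms (see Levin and Peres, 2017), which we compare with $U(h)$.

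**Folding.** The exact constant requires using the optimality of the clean encoder. We test it with both a feature $f$ and its absolute value $|f|$, as in Perron–Frobenius arguments. A suitable mixture of the two tests leaves a deficit only at short lags, and a three-point inequality covers it with the surplus at long lags.

## 5 Theoretical Analysis

We state and discuss the results here. Appendix A contains all proofs.

### 5.1 The spectral loss alone can prefer the noise

Consider $d$ leaves, modeled as independent symmetric Markov signs with one-step correlation $\gamma$. This nuisance satisfies both (R) and coverage.

**Theorem 1 (State erasure).** *Take these leaves as the nuisance. Let $(s_t)$ be a Markov chain that stays at each state with probability at least $p>0$. Suppose $\beta>0$ satisfies $\mathbb E(f(s_0)-f(s_1))^2\ge2\beta\operatorname{Var}_\mu f$ for all $f$. Then every $\varepsilon$-optimal pair satisfies*

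$$
\operatorname{Var}_s(h)\le\frac{10\,\delta}{p\beta\gamma^2},
\qquad
\operatorname{Var}_n(h)\ge1-\frac{3\,\delta}{p(1-\gamma)^2},
\qquad
\delta=\sqrt{T\bigl(1/d+\lambda+\varepsilon\bigr)} .
$$

Without the anchor, the optimal loss tends to zero as $d$ grows, while all of the embedding's variance passes to the leaves. Small spectral loss therefore does not certify approximate invariance.

### 5.2 Which nuisances can be removed

**Theorem 2 (Removability).** *If $\rho<1$, then $16/(1-\rho^2)$ is sufficient for every task and width. If $\rho=1$, the nuisance is kept at every weight in the one-state task.*

Thus a nuisance can be removed from all tasks exactly when no nonconstant function of its next value is determined by the predictor's window. Coverage implies this for $m=1$, but not for $m\ge2$. For example, let $N\ge T$ be prime and $n_t=n_0+\omega t \bmod N$, with $n_0,\omega$ independent and uniform. The frames of a clip are pairwise independent, yet two consecutive frames determine the next.

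The weight in Theorem 2 diverges for slow nuisances. We next show that under (R) the true threshold stays bounded.

### 5.3 Every task has a sharp transition

Fix an optimal clean encoder $u$. Write $c^\circ=\langle u(s_0),u(s_\tau)\rangle$ and $r=c^\circ-\gamma^\tau$. For $f:\mathcal S\to\mathbb R$, let $\|f\|^2=\mathbb E_\mu f^2$ and

$$
\Gamma_q(f)=\mathbb E\Bigl[r\Bigl(c^\circ\bigl(f(s_0)^2+f(s_\tau)^2\bigr)-2q^\tau f(s_0)f(s_\tau)\Bigr)\Bigr],
$$

with $0^0=1$. This is the first-order gain from a new coordinate that multiplies $f$ by a nuisance mode of eigenvalue $q$.

**Theorem 3 (Phase transition).** *Assume (R) and $d>|\mathcal S|$. Then*

$$
\lambda_c=\max\Bigl\{0,\ \max_{q\in\operatorname{sp}(Q)}\ \max_{\|f\|=1}\frac{2\,\Gamma_q(f)}{1-q^2}\Bigr\}
$$

*is sufficient, and the nuisance is kept at every weight $0\le\lambda<\lambda_c$.*

### 5.4 One weight works for all tasks and time scales

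Our main result maximizes $\lambda_c$ over tasks and nuisances. Define

$$
\Lambda(q)=\frac{4\,\mathbb E[(1-\gamma^\tau)(1-q^\tau)]}{1-q^2},
\qquad
\lambda^\star=2\,\mathbb E[\tau(1-\gamma^\tau)],
\qquad
\bar\lambda=2\,\mathbb E[\tau(1+\gamma^\tau)].
$$

**Theorem 4 (Universal threshold).** *For nuisances satisfying (R) and any history length $m$, the following hold.*

*(a) If $\sigma\le T/3$ and $d>|\mathcal S|$, then for every task*

$$\lambda_c\le\max_{q\in\operatorname{sp}(Q)}\Lambda(q)\le\lambda^\star .$$

*The first inequality is an equality for the one-state task.*

*(b) For every $\sigma$, every task and every $d\ge2$, the weight $\bar\lambda$ is sufficient. Moreover, $\bar\lambda-\lambda^\star\le8\sigma^2/T$.*

*(c) For every $\lambda<\lambda^\star$, there are $\eta>0$ and a two-valued nuisance that is kept at every width, in every task whose state is constant throughout a clip with probability at least $1-\eta$.*

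Part (a) covers the median bandwidth of Molin et al., which is about $0.29\,T$ and equals $7$ for their $T=23$. In their long-clip limit, where $\sigma$ is fixed, parts (b) and (c) give the threshold $2T/3+O(1/T)$ at every width.

The argument of Sobal et al. shows why regularizers of the embedding's marginal law behave differently. Suppose some finitely supported law scores better than the best clean encoder. A nuisance with that law, resampled with probability $\eta$ per step, satisfies (R). Copying it costs at most $2\lambda\eta$ in prediction, so at any fixed weight it wins once $\eta$ is small.

### 5.5 Centering and other teachers

Now let $\mathcal L_{\rm spec}=\mathbb E\,\ell(Z)$, where $Z$ has rows $z_0,\dots,z_{T-1}$. The function $\ell$ may depend on the task clip, but not on the nuisance. Call it *$L$-smooth* if, for all $Z,Z'$ with rows in the unit ball and all $i$,

$$
\|\nabla_i\ell(Z)-\nabla_i\ell(Z')\|\le\frac LT(\delta_i+\bar\delta),
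\qquad
\delta_i=\|z_i-z_i'\|,\quad \bar\delta=\frac1T\sum_j\delta_j .
$$

With $C=I-\frac1T\mathbf 1\mathbf 1^\top$ and $\tilde K=CKC$, the centered and normalized loss of Molin et al. is

$$\ell_{\rm cen}(Z)=\|CZZ^\top C-\tilde K\|_F^2\big/\|\tilde K\|_F^2 .$$

**Theorem 5 (General clip losses).** *Under (R), the weight $2LT$ is sufficient for every $L$-smooth loss, task and width. If the teacher $K$ always has entries in $[0,1]$ and $\|\tilde K\|_F^2\ge\kappa T^2$, then $\ell_{\rm cen}$ is $(48/\kappa)$-smooth. Conversely, for $\ell_{\rm cen}$ with $K_{ij}=\gamma^{|i-j|}$, a single leaf is kept in the one-state task whenever $\lambda<4/(1-\gamma^2)$.*

For the temporal teacher with $\sigma/T\to c\in(0,\infty)$, the ratio $\|\tilde K\|_F^2/T^2$ converges to the squared $L^2$ norm of the double centering of $e^{-|x-y|/c}$ on $[0,1]^2$. This is positive, since that function is not of the form $a(x)+a(y)$. Also $4/(1-\gamma^2)\ge2\sigma$. The universal threshold for the centered loss is therefore $\Theta(T)$.

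### 5.6 Inertia and predictor memory

A swinging object is not Markov in its visible position. Returning to the loss (1), call a nuisance *time-symmetric* if $(n_0,n_t)$ and $(n_t,n_0)$ have the same law for every $t$ and $Q$ has no negative eigenvalue.

**Theorem 6 (Inertia).** *If $m=1$, then $4\,\mathbb E[\tau^2(1+\gamma^\tau)]$ is sufficient for all time-symmetric nuisances, tasks and widths. At each weight below $2\,\mathbb E[\tau^2(1-\gamma^\tau)]$, some such nuisance is kept in the one-state task. If $m\ge2$, some such nuisance is kept in that task at every weight.*

For $\sigma\le T/3$, both one-frame bounds are of order $T^2$. A second frame reveals the background's velocity, which the anchor then no longer penalizes. The predictor of Molin et al. sees three frames.

## 6 Numerical Values

Table 1 evaluates our formulas at the clip length of Molin et al. We ran no training experiments.

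**Table 1.** Worst-case critical weight over tasks, for $T=23$ and $\sigma=7$, to two decimals.

| Loss | Nuisance | Width | Critical weight |
|---|---|---|---|
| Population | independent noise | $d>\lvert\mathcal S\rvert$ | $2.27$ |
| Population | all satisfying (R) | $d>\lvert\mathcal S\rvert$ | $11.47$ |
| Population | all satisfying (R) | any | between $11.47$ and $19.14$ |
| Centered | all satisfying (R) | any | finite, at least $16.09$ |

Molin et al. report an anchor weight of $2$. If their anchor is averaged over transitions, as ours is, this lies below every entry. If it is summed, the weight must be rescaled before comparing.

## 7 Conclusion

With a temporal teacher, invariance in SpecWM comes from the prediction anchor. Comparing frames only within a clip limits what slow noise can earn, so a weight proportional to the clip length removes every nuisance satisfying (R) at no cost to the task geometry.

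Our results concern population optima over unrestricted functions, and do not address training dynamics. Exact invariance uses deterministic dynamics. If $s_1\ne F(s_0,a_0)$ with probability $\eta$, then (2) holds with $\varepsilon+2\lambda\eta$ in place of $\varepsilon$ (see Lemma A). The exact constants for narrow encoders and for the centered loss remain open.

## A Full Proofs

We first collect shared tools and then prove the theorems in order. Write $h_s=h(s,\cdot)$ and

$$D_t=\mathbb E_{s\sim\mu}\,\mathbb E\|h_s(n_0)-h_s(n_t)\|^2 .$$

### A.1 Shared tools

**Lemma A (Anchor).** *The following hold for any continuous spectral loss.*

1. *$\mathcal L_{\rm pred}(h,g)\ge U(h)\ge\frac{1-\rho^2}{2}\operatorname{Var}_n(h)$.*
2. *For every $h$, $\inf\mathcal L\le\mathcal L_{\rm spec}(h)+\lambda\,\mathbb E[1-\|\hat z\|]$. The last expectation is $(1+o(1))U(h)$ as $h$ approaches a clean encoder.*
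3. *If $\rho<1$ and (3) holds for all $h$ with some $\lambda_0\ge0$, then $\lambda_0$ is sufficient.*

*Proof.* The prediction is a unit vector determined by the variables on which $\hat z$ conditions. Hence

$$\mathcal L_{\rm pred}\ge\mathbb E[1-\|\hat z\|]\ge\tfrac12\mathbb E[1-\|\hat z\|^2]=U(h).$$

Applying the definition of $\rho$ to each coordinate of each $h_s$ completes part 1.

For part 2, choose injective encoders $h_k\to h$, which is possible because $d\ge2$. A predictor for $h_k$ can read off $s_0$ and $n_{1-m:0}$ and compute $s_1=F(s_0,a_0)$. Let it output the direction of the vector $\hat z$ associated with $h$, or any unit vector if $\hat z=0$. Its loss tends to $\mathbb E[1-\|\hat z\|]$. The asymptotic claim follows from $1-\|\hat z\|=(1-\|\hat z\|^2)/(1+\|\hat z\|)$, since $\|\hat z\|\to1$ uniformly.

For part 3, applying part 2 to an optimal clean encoder gives $\inf\mathcal L\le\mathcal L^\circ$. Part 1 and (3) give

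$$\mathcal L\ge\mathcal L^\circ+(\lambda-\lambda_0)\mathcal L_{\rm pred}.$$

So $\inf\mathcal L=\mathcal L^\circ$, and (2) follows using part 1. ∎

Neither part 1 nor any proof of (3) below uses determinism. If $F$ errs with probability $\eta$, the construction in part 2 gives $\inf\mathcal L\le\mathcal L^\circ+2\lambda\eta$. This proves the remark in Section 7.

**Lemma B (Clock test).** *Suppose a real function $\xi$ satisfies*

$$\lambda\,\mathbb E(\xi(n_1)-\hat\xi)^2<2\,\mathbb E\bigl[(1-\gamma^\tau)(\xi(n_0)-\xi(n_\tau))^2\bigr].$$

*Then there is $\eta>0$ such that the nuisance is kept, at every width, in every task whose state is constant on a clip with probability at least $1-\eta$.*

*Proof.* Let $b=\mathbb E(1-\gamma^\tau)^2$ and $h(s,n)=(\cos\epsilon\xi(n),\sin\epsilon\xi(n),0,\dots,0)$. By Lemma A(2) and Taylor expansion,

$$
\inf\mathcal L\le b-\epsilon^2\,\mathbb E\bigl[(1-\gamma^\tau)(\xi(n_0)-\xi(n_\tau))^2\bigr]+\frac{\lambda\epsilon^2}{2}\mathbb E(\xi(n_1)-\hat\xi)^2+o(\epsilon^2).
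$$

The right side does not depend on the task and is below $b$ for small $\epsilon$. A clean encoder has all similarities equal to one on a constant clip, so $\mathcal L^\circ\ge(1-\eta)b$. Choose $\eta$ small. ∎

**Lemma C (Freezing).** *Every encoder satisfies $\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le8\operatorname{Var}_n(h)$. If every pair $(n_0,n_t)$ is exchangeable, then also*

$$\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le\mathbb E[(1+\gamma^\tau)D_\tau].$$

*Proof.* For vector- or matrix-valued functions of the nuisance, put $\mathcal B_t(v,w)=\mathbb E\langle v(n_0),w(n_0)-w(n_t)\rangle$. Each $h(\cdot,n)$ is a clean encoder and has loss at least $\mathcal L^\circ$. Averaging over $n\sim\nu$ and expanding the squares gives

$$
\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le
\mathbb E\Bigl[\mathcal B_\tau\bigl(h_{s_0}h_{s_0}^\top,\,h_{s_\tau}h_{s_\tau}^\top\bigr)-2\gamma^\tau\mathcal B_\tau(h_{s_0},h_{s_\tau})\Bigr].\tag{4}
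$$

For unit vectors $x,y$,

$$\|xx^\top-yy^\top\|_F^2=2(1-\langle x,y\rangle^2)\le2\|x-y\|^2.\tag{5}$$

Writing a variance as half the mean squared distance between independent copies, (5) yields $\operatorname{Var}(h_sh_s^\top)\le2\operatorname{Var}h_s$.

By stationarity, centering $v$ and $w$ does not change $\mathcal B_t(v,w)$. Cauchy–Schwarz then gives $|\mathcal B_t(v,w)|\le\operatorname{Var}v+\operatorname{Var}w$. Both $s_0$ and $s_\tau$ have law $\mu$, so each of the two terms in (4) contributes at most $4\operatorname{Var}_n(h)$.

In the exchangeable case, write $\Delta v=v(n_0)-v(n_t)$. Then

$$|\mathcal B_t(v,w)|=\tfrac12|\mathbb E\langle\Delta v,\Delta w\rangle|\le\tfrac14\bigl(\mathbb E\|\Delta v\|^2+\mathbb E\|\Delta w\|^2\bigr).$$

By (5), at lag $t$ the two terms in (4) contribute at most $D_t$ and $\gamma^tD_t$. ∎

**Spectral expansion.** Under (R), expand every coordinate of $h_s$ in an orthonormal eigenbasis of $Q$ in $L^2(\nu)$. Let $\alpha$ range over pairs of a coordinate and an eigenfunction, with coefficient $f_\alpha(s)$ and eigenvalue $q_\alpha\in[0,1]$. Parseval's identity gives

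$$
\sum_\alpha f_\alpha(s)^2=1,
\qquad
\mathbb E\langle h_s(n_0),h_{s'}(n_t)\rangle=\sum_\alpha q_\alpha^tf_\alpha(s)f_\alpha(s').\tag{6}
$$

Since $\hat z=(Qh_{s_1})(n_0)$, we also have

$$
U(h)=\frac12\sum_\alpha(1-q_\alpha^2)\|f_\alpha\|^2,
\qquad
D_t=2\sum_\alpha(1-q_\alpha^t)\|f_\alpha\|^2.\tag{7}
$$

### A.2 Proof of Theorem 1

For the encoder $n/\sqrt d$, the similarity at lag $t$ has mean $\gamma^t$ and variance at most $1/d$. Predicting the current embedding costs $1-\gamma$. Every $\varepsilon$-optimal pair therefore has $\mathcal L_{\rm spec}\le\delta^2/T$.

Use inner products in $L^2(\nu;\mathbb R^d)$ and put $M_t(s,s')=\langle h_s,Q^th_{s'}\rangle$. For $t\in\{1,2\}$ we have $\Pr(\tau=t)\ge1/T$, so Jensen's inequality gives

$$\mathbb E(M_t(s_0,s_t)-\gamma^t)^2\le\delta^2.$$

Since $\Pr(s_t=s\mid s_0=s)\ge p^2$, it follows that $\mathbb E_\mu|M_t(s,s)-\gamma^t|\le\delta/p$. As $Q$ is self-adjoint,

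$$
\mathbb E_\mu\|(Q-\gamma)h_s\|^2
=\mathbb E_\mu\bigl[M_2(s,s)-\gamma^2-2\gamma(M_1(s,s)-\gamma)\bigr]\le3\delta/p.\tag{8}
$$

The $\nu$-mean of $(Q-\gamma)h_s$ is $(1-\gamma)\mathbb E_\nu h_s$, and $\operatorname{Var}_n(h)=1-\mathbb E_\mu\|\mathbb E_\nu h_s\|^2$. Thus (8) proves the second bound.

For the first, let $v=h_{s_0}-h_{s_1}$. By (8), $\mathbb E\|(Q-\gamma)v\|^2\le12\delta/p$. Also

$$\mathbb E\langle v,Qv\rangle=2\,\mathbb E_\mu M_1(s,s)-2\,\mathbb EM_1(s_0,s_1)\le4\delta/p.$$

The inequality $\gamma^2\|v\|^2\le\|(Q-\gamma)v\|^2+2\gamma\langle v,Qv\rangle$ now gives $\gamma^2\mathbb E\|v\|^2\le20\delta/p$. Finally, $\mathbb E\|v\|^2\ge2\beta\operatorname{Var}_s(h)$ by the hypothesis on $\beta$. ∎

### A.3 Proof of Theorem 2

If $\rho<1$, Lemmas C and A(1) give (3) with $\lambda_0=16/(1-\rho^2)$. Apply Lemma A(3).

If $\rho=1$, some nonconstant $\xi$ has $\hat\xi=\xi(n_1)$ almost surely. Irreducibility gives $\Pr(\xi(n_0)\ne\xi(n_1))>0$. Lemma B therefore applies at every weight. ∎

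### A.4 Proof of Theorem 3

*Below the threshold.* Since $d>|\mathcal S|$, there is a unit vector $e$ orthogonal to every $u(s)$. Let $Q\xi=q\xi$ with $\mathbb E_\nu\xi^2=1$. For small $\epsilon>0$, define

$$h^\epsilon(s,n)=\sqrt{1-\epsilon f(s)^2\xi(n)^2}\;u(s)+\sqrt\epsilon\,f(s)\xi(n)\,e .$$

With $y_t=f(s_t)\xi(n_t)$, its similarity is

$$c^\circ-\tfrac\epsilon2c^\circ(y_0^2+y_\tau^2)+\epsilon y_0y_\tau+O(\epsilon^2).$$

Averaging over the nuisance gives

$$
\mathcal L_{\rm spec}(h^\epsilon)=\mathcal L^\circ-\epsilon\,\Gamma_q(f)+O(\epsilon^2),
\qquad
U(h^\epsilon)=\tfrac\epsilon2(1-q^2)\|f\|^2+O(\epsilon^2).
$$

If $0\le\lambda<\lambda_c$, take $q$ and $f$ attaining $\lambda_c$. Lemma A(2) gives $\inf\mathcal L<\mathcal L^\circ$.

*Above the threshold.* For $\xi\equiv1$, the encoder $h^\epsilon$ is clean. Optimality of $u$ therefore implies

$$\Gamma_1(f)\le0\qquad\text{for every }f.\tag{9}$$

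Now let $h$ be arbitrary and put $c=\langle z_0,z_\tau\rangle$. We have $(c-\gamma^\tau)^2\ge r^2+2r(c-c^\circ)$. By (6), (7) and (9),

$$
\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le2\,\mathbb E[r(c^\circ-c)]=\sum_\alpha\Gamma_{q_\alpha}(f_\alpha)\le\lambda_cU(h).
$$

Apply Lemma A(3). ∎

### A.5 Proof of Theorem 4

Write $x_\pm=\max(\pm x,0)$. For a fixed $f$, put $f_t=f(s_t)$ and

$$Y_t=\mathbb E(f_0f_t)_-,\qquad W_t=\|f\|^2-\mathbb E(f_0f_t)_+ .$$

Since $\mathbb E|f_0f_t|\le\|f\|^2$, we have $W_t\ge Y_t\ge0$. All sums over lags run over integers.

**Lemma 4.1 (Long lags control short lags).** *If $\sigma\le T/3$, then*

$$\sum_{1\le t<\sigma/2}(T-t)Y_t\le4\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{\sigma\le t<T}(T-t)W_t .$$

*Proof.* Let $w(x,y)=\frac12(x^2+y^2)-(xy)_+$. We claim that for all real $x,y,z$,

$$(xy)_-\le\sqrt2\,\bigl(w(x,z)+w(y,z)\bigr).$$

As $w\ge0$, we may assume $xy<0$. By symmetry, assume also $xz\ge0\ge yz$. Then

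$$
w(x,z)+w(y,z)=\frac{(x-z)^2+z^2+y^2}{2}\ge\frac{x^2}4+\frac{y^2}2\ge\frac{|xy|}{\sqrt2}.
$$

Applying the claim to $(f_0,f_t,f_{t+k})$ and using stationarity gives $Y_t\le\sqrt2\,(W_{t+k}+W_k)$.

Fix $1\le t<\sigma/2$. Multiply this inequality by $T-t-k$ and sum over $\sigma\le k<T-t$. With $M=T-t-\lceil\sigma\rceil$, we obtain

$$\frac{M(M+1)}2\,Y_t\le2\sqrt2\,\Sigma .$$

Now $M+1>T-3\sigma/2\ge T/2$. Since $M$ and $T$ are integers, $M+1\ge(T+1)/2$, and so $M(M+1)/2\ge(T^2-1)/8$. Consequently,

$$(T-t)Y_t\le\frac{16\sqrt2}{T+1}\,\Sigma.$$

There are at most $T/6$ such values of $t$, and $16\sqrt2/6<4$. ∎

**Lemma 4.2 (Folding).** *Assume $\sigma\le T/3$ and $d>|\mathcal S|$. For every $q\in[0,1)$ and every $f$,*

$$\Gamma_q(f)\le2\,\mathbb E[(1-\gamma^\tau)(1-q^\tau)]\,\|f\|^2 .$$

*Proof.* Put $p_x=1-q^x$ for real $x\ge0$, and let $\theta=p_\sigma/2\in(0,\frac12]$. By (9),

$$
\begin{aligned}
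\Gamma_q(f)&\le\Gamma_q(f)-(1-\theta)\Gamma_1(f)-\theta\,\Gamma_1(|f|)\\
&=2\,\mathbb E\bigl[r\,p_\tau(f_0f_\tau)_++r\,(p_\sigma-p_\tau)(f_0f_\tau)_-\bigr].
\end{aligned}
$$

At lag zero, $r=0$. At lag $t\ge1$, we have $-1-\gamma^t\le r\le1-\gamma^t$. Hence $rp_t\le A_t$ and $r(p_\sigma-p_t)\le B_t$ for the nonnegative numbers

$$
A_t=(1-\gamma^t)p_t,
\qquad
B_t=\begin{cases}(1-\gamma^t)(p_\sigma-p_t),&t<\sigma,\\(1+\gamma^t)(p_t-p_\sigma),&t\ge\sigma.\end{cases}
$$

It follows that

$$
\Gamma_q(f)\le2\,\mathbb E[(1-\gamma^\tau)p_\tau]\,\|f\|^2-\frac4{T^2}\sum_{t=1}^{T-1}(T-t)(A_tW_t-B_tY_t).
$$

We show that the last sum is nonnegative. Put $x=t/\sigma$, so that $\gamma^t=e^{-x}$. Concavity of $p$ and $p_0=0$ give $p_t\le xp_\sigma$ for $x\ge1$ and $p_t\ge xp_\sigma$ for $x\le1$.

*Long lags.* If $x\ge1$, then

$$
A_t-B_t=(1+\gamma^t)p_\sigma-2\gamma^tp_t\ge p_\sigma\bigl(1-(2x-1)e^{-x}\bigr)\ge p_\sigma(1-2e^{-3/2})\ge p_\sigma/2 .
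$$

Since $Y_t\le W_t$, this gives $A_tW_t-B_tY_t\ge p_\sigma W_t/2$.

*Short lags.* If $x<1$, then

$$
A_tW_t-B_tY_t\ge(1-\gamma^t)(2p_t-p_\sigma)Y_t\ge p_\sigma(1-e^{-x})(2x-1)Y_t .
$$

This is nonnegative for $x\ge1/2$. For $x<1/2$ it is at least $-p_\sigma x(1-2x)Y_t\ge-p_\sigma Y_t/8$.

By Lemma 4.1, the sum is at least $p_\sigma(\Sigma/2-4\Sigma/8)=0$. ∎

**Lemma 4.3 (The slow limit is extremal).** *Let $c_t=1-\gamma^t$ or $c_t=1+\gamma^t$. For every $q\in[0,1]$,*

$$\mathbb E[c_\tau(1-q^\tau)]\le\frac{1-q^2}2\,\mathbb E[\tau c_\tau].$$

*Proof.* The sequence $\psi(t)=t(1-q^2)/2-(1-q^t)$ is convex, with $\psi(0)=\psi(2)=0$ and $\psi(1)=-(1-q)^2/2$. Thus $\psi(t)\ge(t-2)(1-q)^2/2$ for all integers $t\ge1$. Both choices of $c$ satisfy $c_t\ge c_1/2$ for $t\ge1$. Therefore

$$
\sum_{t=1}^{T-1}(T-t)(t-2)c_t\ge c_1\Bigl[\frac12\binom{T-1}3-(T-1)\Bigr]\ge0,
$$

where the last step uses $T\ge6$. Hence $\mathbb E[c_\tau\psi(\tau)]\ge0$. ∎

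*Proof of Theorem 4.* (a) Lemma 4.2 gives $\lambda_c\le\max_q\Lambda(q)$, and Lemma 4.3 gives $\Lambda(q)\le\lambda^\star$. For the one-state task, $c^\circ=1$ and $r=1-\gamma^\tau$, so Lemma 4.2 is an equality.

(b) By Lemma C, (7) and Lemma 4.3,

$$
\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le2\sum_\alpha\mathbb E[(1+\gamma^\tau)(1-q_\alpha^\tau)]\,\|f_\alpha\|^2\le\bar\lambda\,U(h).
$$

Lemma A(3) gives sufficiency. Moreover,

$$
\bar\lambda-\lambda^\star=4\,\mathbb E[\tau\gamma^\tau]\le\frac8T\sum_{t\ge1}t\gamma^t=\frac{2}{T\sinh^2\bigl(1/(2\sigma)\bigr)}\le\frac{8\sigma^2}T .
$$

(c) Take one symmetric Markov sign with correlation $q\in[0,1)$, and let $\xi(n)=n$. The condition in Lemma B reads $\lambda<\Lambda(q)$. It holds for $q$ close to $1$, because $\Lambda(q)\to\lambda^\star$. ∎

### A.6 Proof of Theorem 5

*Sufficiency.* Fix the task clip, and let $H(n)$ have rows $H_j(n)=h(s_j,n)$. The actual embeddings are $z_i=H_i(n_i)$. Put $\Delta_i=H_i(n_i)-H_i(n_0)$. Integrate the smoothness bound along the segment from $H(n_0)$ to $Z$, using $T\bar\delta^2\le\sum_i\delta_i^2$. This gives

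$$
\ell(Z)\ge\ell(H(n_0))+\sum_i\langle\nabla_i\ell(H(n_0)),\Delta_i\rangle-\frac LT\sum_i\|\Delta_i\|^2 .
$$

Take expectations over the task and the nuisance. The first term contributes at least $\mathcal L^\circ$, and $\mathbb E\|\Delta_i\|^2=D_i$. Exchangeability of $(n_0,n_i)$ turns the $i$-th linear term into

$$-\tfrac12\,\mathbb E\bigl\langle\nabla_i\ell(H(n_i))-\nabla_i\ell(H(n_0)),\Delta_i\bigr\rangle .$$

Every row of $H(n_i)-H(n_0)$ has mean squared norm $D_i$. By smoothness and Cauchy–Schwarz, this term is at least $-LD_i/T$.

Finally, $1-q^i\le\max(i,2)(1-q^2)/2$ on $[0,1]$, so (7) gives $D_i\le2\max(i,2)U(h)$. Thus

$$
\mathcal L^\circ-\mathcal L_{\rm spec}(h)\le\frac{2L}T\sum_{i=1}^{T-1}D_i\le\frac{4L}T\Bigl(\frac{T(T-1)}2+1\Bigr)U(h)\le2LT\,U(h).
$$

Apply Lemma A(3).

*Smoothness of the centered loss.* Let $E=CZZ^\top C-\tilde K$, and let $\bar z$ be the mean row of $Z$. Then

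$$E_{ij}=\langle z_i-\bar z,z_j-\bar z\rangle-\tilde K_{ij},\qquad \nabla_i\ell_{\rm cen}=\frac{4}{\|\tilde K\|_F^2}\sum_jE_{ij}z_j .$$

For rows in the unit ball, $|E_{ij}|\le6$ and $|E_{ij}-E'_{ij}|\le2(\delta_i+\delta_j+2\bar\delta)$. Hence

$$
\|\nabla_i\ell_{\rm cen}(Z)-\nabla_i\ell_{\rm cen}(Z')\|\le\frac4{\kappa T}(2\delta_i+12\bar\delta)\le\frac{48}{\kappa T}(\delta_i+\bar\delta).
$$

*Lower bound.* In the one-state task, $\mathcal L^\circ=1$. For one leaf, take $h(n)=(\sqrt{1-\epsilon},\sqrt\epsilon\,n,0,\dots,0)$. If $\mathbf n$ is the vector of signs in a clip, then $CZZ^\top C=\epsilon\,C\mathbf n\mathbf n^\top C$ and $\mathbb E\,\mathbf n\mathbf n^\top=K$. Thus $\mathcal L_{\rm spec}=1-2\epsilon+O(\epsilon^2)$, while $U(h)=\epsilon(1-\gamma^2)/2$. Lemma A(2) gives $\inf\mathcal L<1$ whenever $\lambda<4/(1-\gamma^2)$. ∎

### A.7 Proof of Theorem 6

Let $m=1$. Exchangeability makes $Q$ self-adjoint, and $\rho=\max\operatorname{sp}(Q)<1$. The formulas for $U$ and $D_1$ in (7) involve only the law of $(n_0,n_1)$, so they remain valid and give $D_1\le4U(h)$. The triangle inequality in $L^2$ gives $D_t\le t^2D_1$. Lemmas C and A(3) now prove sufficiency.

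For the lower bounds, let $n_t=n_0+\omega t\bmod N$. Here $n_0$ is uniform, and the independent velocity $\omega$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This process is stationary with exchangeable pairs. Its one-step matrix is the lazy walk on a cycle, which is irreducible with eigenvalues $\cos^2(\pi j/N)\ge0$. It is therefore time-symmetric.

For $N\ge3$, take $\xi(n)=\sqrt2\cos(2\pi n/N)$. When $m=1$,

$$
\mathbb E(\xi(n_0)-\xi(n_t))^2=2\sin^2(\pi t/N),
\qquad
\mathbb E(\xi(n_1)-\hat\xi)^2=1-\cos^4(\pi/N).
$$

The ratio of these quantities tends to $t^2$ as $N\to\infty$. For large $N$, Lemma B therefore applies to any given $\lambda<2\,\mathbb E[\tau^2(1-\gamma^\tau)]$.

When $m\ge2$, the identity $n_1=2n_0-n_{-1}\bmod N$ gives $\rho=1$, and Theorem 2 applies. ∎
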